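# The Oracle Cost of Forgetting: Tight Limits for Tracking Influencers in Decaying Social Activity Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the probabilistic-decaying social activity stream (PDSAS) model of Zhao et al., an activity of age $x$ counts with probability $h(x)$, and a tracker maintains $k$ users of large expected influence. We ask what the choice of $h$ costs. We consider streams with one activity per step and boundedly many influencers per activity. The utility is a general monotone submodular function, given by a value oracle, whose singleton values lie within a constant factor of each other. First, we prove that the approximation threshold is exactly $1/2$ for sliding windows, polynomial ramps, and power laws with exponent below one. For suitable logarithmic $k$, ratio $1/2-\epsilon$ takes polylogarithmically many oracle calls per activity. Ratio $1/2+\epsilon$ takes a number polynomial in the window length or, for power laws, in the stream length. Second, for every non-increasing $h$ with $h(0)=1$, we bound the cost of approaching $1-1/e$ from both sides by one quantity: the mean lifespan divided by the shortest time in which $h$ forgets suddenly. For $k$ at least logarithmic, the bounds match up to factors polynomial in $k$, and up to constant factors in the accuracy, an additive slack, and the stream length.**

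***Index Terms*— Influence maximization, time decay, submodular optimization, query complexity.**

## I. INTRODUCTION

Influence maximization looks for $k$ users who jointly influence as much of a social network as possible [2]. Since influence changes over time, Zhao et al. [1] track such users directly from a stream of social activities. Their PDSAS model forgets an activity according to a decay function $h$, and includes sliding windows and exponential decay as special cases. They obtain ratio $1/2-\epsilon$ at a cost proportional to the maximum lifespan, and ratio $1/4-\epsilon$ at a cost independent of it.

In [1], $h$ is chosen on modeling grounds: smooth forgetting keeps solutions fresh without discarding history abruptly. This leaves a computational question. *How does the shape of the decay function determine the quality that a tracker can afford?*

Two ratios frame the question. Offline, the best ratio with polynomially many oracle calls is $1-1/e$ [3], [4]. Under arbitrary insertions and deletions, the threshold for polylogarithmic cost is $1/2$ [5], [6]. The lower bound of Chen and Peng [5], however, needs an adversary who deletes the newest elements first. In a PDSAS the adversary deletes nothing, and all activities age by the same rule. To our knowledge, no barrier below $1-1/e$ was known for a common decay function, even for a sliding window.

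The following example suggests that a barrier may exist. Under a sliding window, suppose that a user influenced one follower almost a full window ago and another follower just now. She has her full value only during a short interval, and the stream controls both ends of that interval. Such intervals can be nested at will. Outside her interval, though, she remains available at up to half of her value, whereas the analysis in [5] needs deleted elements to disappear. We construct a utility for which losing half of the value is as harmful as deletion, and for which any constant loss rules out $1-1/e$.

Our contributions are as follows. They hold in the value-oracle model of Section II.

- We prove that ratio $1/2+\epsilon$ has polynomial cost for sliding windows, polynomial ramps, and power laws with exponent below one. This holds even if the stream is known in advance and every user influences at most two others. Ratio $1/2-\epsilon$ is cheap for every decay, so the threshold is exact (Theorem 3 and Proposition 1).
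- We define the *stiffness* $\kappa$ of an arbitrary decay function and show that it bounds the cost of approaching $1-1/e$ from above and from below (Theorems 1 and 2).
- We determine this cost for the standard decays (Table I). Continuity of $h$ is not enough to make it small: linear decay over $W$ steps costs $\tilde\Theta(\sqrt W)$.

**TABLE I.** Oracle calls per activity on streams of length $2T$, for small fixed $\epsilon$, suitable $k=\Theta(\log T)$, and $T^{\Omega(1)}\le W\le T$. The notation $\tilde\Theta$ hides powers of $\log T$.

| Decay $h(x)$ | Cost of ratio $1-1/e-\epsilon$ | Threshold at polylogarithmic cost |
|---|---|---|
| window of length $W$ | $\tilde\Theta(W)$ | $1/2$ |
| ramp $[1-x/W]_+^{\omega}$, $\omega>0$ | $\tilde\Theta(W^{1/(\omega+1)})$ | $1/2$ |
| $(1+x)^{-\omega}$, $0<\omega<1$ | $\tilde\Theta(T^{1-\omega})$ | $1/2$ |
| $(1+x)^{-\omega}$, $\omega\ge1$ | $\mathrm{polylog}\,T$ | at least $1-1/e$ |
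| $\exp(-(x/W)^{\omega})$, $\omega>0$ | $\mathrm{polylog}\,T$ | at least $1-1/e$ |

## II. PROBLEM FORMULATION

### A. Some Definitions

One activity $a$ arrives at each time $t_a=1,\dots,T$, where $T\ge2$. It specifies its *performer* $v_a$ and the set $U_a$ of users who influenced it, with $1\le|U_a|\le\gamma$. The influence spread of a user set $S$ on an activity set $A$ is
$$\sigma(S;A)=\{v_a : a\in A,\ U_a\cap S\ne\emptyset\}.$$
The utility $f$ is monotone and submodular, with $f(\emptyset)=0$ and $1\le f(\{v\})\le\Phi$ for every performer $v$.

The decay function $h:\mathbb Z_{\ge0}\to[0,1]$ is non-increasing, with $h(0)=1$. The random set $A_t$ contains each activity with $t_a\le t$ independently with probability $h(t-t_a)$. We write
$$F_t(S)=\mathbb E[f(\sigma(S;A_t))],\qquad \mathrm{OPT}_t=\max_{|S|\le k}F_t(S).$$
Note that $\mathrm{OPT}_t\ge1$.

*Remark:* In [1], every user also belongs permanently to her own spread. We omit this term because it never decays. The lower bounds hold under both conventions (see Section V-B).

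### B. The Influencer Tracking Problem

*Problem 1:* A *tracker* knows $h$, $k$, $\gamma$, $\Phi$ and the stream length, and accesses $f$ through oracle calls. After each arrival it outputs a set $S_t$ of at most $k$ users. It has *ratio* $\alpha$ and *slack* $B$ if
$$\mathbb E[F_t(S_t)]\ge\alpha\,\mathrm{OPT}_t-B$$
for every input fixed in advance and every $t$. The slack is zero unless stated. The *cost* of the tracker is its expected number of oracle calls divided by the stream length, maximized over inputs.

Counting oracle calls follows [1]. We do not restrict memory or other computation.

### C. The Stiffness of a Decay Function

*Definition 1 (Stiffness):* The *mean lifespan* is $H=\sum_{x=0}^{T-1}h(x)$. For $\delta\in(0,1)$, the *sudden loss* over $\tau$ steps is
$$\Delta_\delta(\tau)=\sum_{x=0}^{T-1}\big[(1-\delta)h(x)-h(x+\tau)\big]_+ .$$
For $B\ge0$, let $\tau_{\delta,B}$ be the least $\tau\in\{1,\dots,T\}$ with $\Delta_\delta(\tau)>B$, or $T$ if there is none. The *stiffness* is $\kappa_{\delta,B}=H/\tau_{\delta,B}$.

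Thus $\Delta_\delta(\tau)$ measures the probability that activities lose within $\tau$ steps, beyond a $\delta$ fraction of what each had.

## III. TWO TRACKERS

Both upper bounds are reductions to known algorithms. As in [1], we draw $n$ samples of the stream. We need the resulting estimate to be accurate for all sets at once, so we take
$$n=\big\lceil 3\Phi\epsilon^{-2}\big(k\ln(\gamma T+1)+\ln(2/\epsilon)\big)\big\rceil,\qquad 0<\epsilon<1/10 .$$

*Lemma 1:* Fix $t$. Let $A^1,\dots,A^n$ independently include each arrived activity $a$ with probability $p(a)\le h(t-t_a)$. Put $\hat G(S)=\frac1n\sum_i f(\sigma(S;A^i))$ and $G(S)=\mathbb E\hat G(S)$. With probability at least $1-\epsilon$, every $S$ with $|S|\le k$ satisfies $|\hat G(S)-G(S)|\le\epsilon\,\mathrm{OPT}_t$.

The *profile* of a user $u$ is the tuple $(\sigma(\{u\};A^i))_{i\le n}$, labeled by $u$. For a set $\mathcal X$ of profiles, define
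$$\Gamma(\mathcal X)=\frac1n\sum_{i=1}^n f\Big(\bigcup_{X\in\mathcal X}X^i\Big).$$
This function is monotone and submodular, does not depend on time, and takes $n$ oracle calls to evaluate. We use two results on maximizing such a function under a cardinality constraint.

- **Insertions only** [5, Theorem 1.3]. A deterministic algorithm maintains ratio $1-1/e-\epsilon$ with $O(\epsilon^{-2}\log(k/\epsilon))$ amortized queries.
- **Insertions and deletions** [6, Theorem 1]. On any update sequence fixed in advance, a randomized algorithm maintains expected ratio $1/2-\epsilon$ with $\mathrm{poly}(\log N,\log k,1/\epsilon)$ expected amortized queries. Here $N$ bounds the number of elements present.

Our first tracker freezes the probabilities for as long as the sudden loss permits.

**Algorithm 1** EPOCHIT

1. Divide time into epochs of $\tau=\tau_{\epsilon,B}$ steps.
2. In the epoch that ends at time $t_1$, use $n$ fresh samples. Each includes every past or arriving activity $a$ with probability $h(t_1-t_a)$.
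3. At the start of the epoch, restart the insertion-only algorithm and insert all nonempty profiles.
4. When $a$ arrives, insert the current profiles of the users in $U_a$. Output the owners of the selected profiles.

*Theorem 1:* For every $h$ and $B\ge0$, EPOCHIT has ratio $1-1/e-5\epsilon$, slack $\Phi B$, and cost $O\big(\gamma n(1+n\kappa_{\epsilon,B})\,\epsilon^{-2}\log(k/\epsilon)\big)$.

Passing every profile change to the second algorithm gives a guarantee that does not depend on $h$.

*Proposition 1:* For every $h$, there is a tracker with ratio $1/2-3\epsilon$ and cost $\gamma n^2\,\mathrm{poly}(\log(\gamma T),\log k,1/\epsilon)$.

## IV. A HARD FAMILY OF UTILITIES

We now separate the lower bounds into two tasks. This section builds utilities that are hard whenever the stream can dim users on schedule. Section V builds the streams.

### A. Trees and Schedules

Fix constants $d\ge2$ and $\eta\in(0,1/10)$. Let $k$ be a multiple of $d$, and put $s=k/d$ and $M=\lceil4d/\eta^2\rceil$. We assume $s\ge\eta^{-2}$.

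Consider a tree with the root at level $1$ and all leaves at level $d$. Level $\ell$ has $N_\ell$ nodes, all with the same number of children. Each node at level $\ell$ owns $m_\ell\ge1$ *groups*, and each group consists of $Ms$ users called *candidates*. Each candidate has one or two private *followers*, with weights in $[1/2,1]$.

Every activity is performed by a follower and influenced only by that follower's candidate, so $\gamma=1$. A follower is *live* at time $t$ if one of its activities lies in $A_t$. Let $w_t(u)$ be the expected total weight of the live followers of $u$.

*Definition 2 (Schedule):* A *$\beta$-schedule* is such a stream of length $2T$, together with a time $t_\lambda$ for each leaf $\lambda$, such that:

- $1-\eta\le w_{t_\lambda}(u)\le1$ if the node of $u$ is on the path from the root to $\lambda$;
- $w_{t_\lambda}(u)\le\beta$ otherwise.

### B. The Utility

The utility hides two kinds of independent uniform choices. Every non-root node $\nu$ has a *pointer* $\pi(\nu)$ to a group of its parent. In every group, $s$ candidates are *marked*.

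A random *point* consists of a birth level $b\in\{1,\dots,d\}$ and a bit $\xi_g$ for each group $g$, all independent. The bits at level $\ell$ have mean $p_\ell$. For a group $g$ whose node has root path $\nu_1,\dots,\nu_\ell$, define
$$\chi_g=\mathbf 1(b\le\ell)\;\xi_g\prod_{j=b}^{\ell-1}\big(1-\xi_{\pi(\nu_{j+1})}\big).$$
We think of $\{\chi_g=1\}$ as the region that $g$ can cover. Along a path, a point appears at its birth level and retires once it falls in the region of a group that is pointed to. We use two settings, each with a target value $\rho$.

- **Shallow setting.** Here $d=2$, $\Pr(b=1)=3/4$, $p_1=2/3$ and $p_2=1$. For $0<\theta\le1/16$, put $\beta=1-\theta$ and $\rho=1-1/e-\theta/8$.
- **Deep setting.** Here $d=r^2$ for an integer $r\ge2$. We take $\Pr(b=1)=r/d$, $\Pr(b=\ell)=1/d$ for $2\le\ell\le d-r+1$, and $p_\ell=1/\min\{r,d-\ell+1\}$. Put $\beta=(1+1/r)/2$ and $\rho=1/2+3/r$.

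In both settings $\mathbb E\chi_g=1/d$ for every group. In the deep setting, this follows by induction on $\ell$: a point is born by level $\ell$ and has not retired earlier with probability $\min\{r,d-\ell+1\}/d$.

For a set $X$ of followers, let $sy_g$ and $sz_g$ be the total weights in $X$ of the followers of marked and unmarked candidates of $g$, respectively. Let $\varphi(y)=e^{-y}$ for $y\le\eta$, and $\varphi(y)=e^{-\eta}[1+\eta-y]_+$ for $y>\eta$. Define
$$f(X)=4k\min\Big\{1,\ 1-\mathbb E\prod_{g:\chi_g=1}\varphi(y_g)e^{-z_g}+\frac{\eta|X|}{k}\Big\},\tag{1}$$
where the expectation is over the point. Let $f^\circ$ be the same function with $e^{-y}$ in place of $\varphi(y)$. It does not depend on the marks. We write $F_t^\circ$ for its expected influence.

*Lemma 2:* The function $f$ is a valid utility with $\Phi=5$. On a $\beta$-schedule, $\mathrm{OPT}_{t_\lambda}\ge4k(1-3\eta)$ for every leaf $\lambda$.

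### C. Theoretical Analysis of the Family

For a leaf $\lambda$ with root path $\nu_1,\dots,\nu_d$, the groups $g_j=\pi(\nu_{j+1})$ with $j<d$ are its *keys*. A candidate set $S$ is *blind* at $\lambda$ if it meets no key, and no off-path node whose subtree meets $S$ points to a key.

*Lemma 3:* In either setting, on a $\beta$-schedule, every set $S$ of at most $k$ candidates that is blind at $\lambda$ satisfies $F^\circ_{t_\lambda}(S)\le4k(\rho+2\eta)$.

The proof puts a price on each point. In the deep setting, a blind choice on the path earns an average price of at most about $1/4$, and a choice off the path earns at most $1/2$. Halving the weights off the path therefore removes their advantage. A sliding window supplies exactly this factor.

*Lemma 4:* There are $c,C>0$, depending only on $d$ and $\eta$, with the following property in either setting. Suppose that a $\beta$-schedule exists, $k\ge C\log T$, and $m_\ell\ge Ck$ for all $\ell<d$. Then every tracker with ratio $\rho+12\eta$ and slack $4\eta k$ makes at least
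$$c\,\min_{\ell<d}N_{\ell+1}m_\ell/k^2$$
expected oracle calls on some utility of the form (1).

## V. LOWER BOUNDS FOR DECAYING STREAMS

The bounds in this section concern streams of length $2T$ with $\gamma=1$ and $\Phi=5$. The stream does not depend on the hidden choices, so the tracker may be told it in advance.

### A. An Arbitrary Decay Function

Any sudden loss can be used to dim candidates. We give each leaf candidate an old follower, whose activities are about to suffer the loss, and a new follower, whose activities have just arrived.

*Lemma 5:* Let $d=2$. For all sufficiently large $C=C(\eta)$, suppose that $H\ge Ck^2$ and that $\Delta_\delta(\tau)>Ck$ for some $\tau\le T$. Then there is a $(1-\delta/16)$-schedule with $N_2=\lfloor T/\tau\rfloor$ and $m_1=\Omega_\eta(H/k)$.

*Theorem 2:* For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for every $h$ and every even $k\ge C\log T$. Any tracker with ratio $1-1/e-\delta/200$ and slack $ck$ has cost at least
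$$c\,\kappa_{\delta,Ck}/k^3-1 .$$

*Remark:* Fix a small $\epsilon$, ratio $1-1/e-\epsilon$, and slack $ck$. Up to factors polynomial in $k$, Theorem 1 bounds the cost by $1+\kappa_{\epsilon/5,\,ck/5}$. Theorem 2 bounds it from below in terms of $\kappa_{200\epsilon,\,Ck}$, on streams twice as long. In this sense stiffness characterizes the cost for every decay function.

### B. The Threshold 1/2

For the deep setting, we need an almost complete loss at several nested time scales. Put $\Lambda=\ln(1/\eta)$.

*Lemma 6:* Fix an integer $L\ge1$, and let $R\ge Ck^2$ for a sufficiently large $C=C(d,\eta,L)$. Suppose that positive integers $D_2,\dots,D_{d+1}$ and $x_2,\dots,x_d$ satisfy $H\ge RD_2$ and, for $2\le\ell\le d$,
$$2D_\ell\le x_\ell\le T,\qquad h(x_\ell+LD_\ell)\le\frac{\eta\,h(x_\ell)}{\Lambda+1},\qquad D_\ell\,h(x_\ell)\ge RD_{\ell+1}.$$
Then there is a $\frac{1+\eta}2$-schedule with $m_\ell=\Omega(R/k)$ and $N_{\ell+1}m_\ell=\Omega(TR/k)$ for all $\ell<d$. The implied constants depend only on $d,\eta,L$.

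The *ramp* with exponent $\omega\ge0$ is $h(x)=(1-x/W)^\omega$ for $x<W$, and $h(x)=0$ otherwise. The case $\omega=0$ is the sliding window.

*Theorem 3:* For every $\epsilon\in(0,1/2)$ and every exponent $\omega$ allowed below, there are $c,C>0$ and an integer $d$ such that the following holds. For every multiple $k\ge C\log T$ of $d$, any tracker with ratio $1/2+\epsilon$ and slack $ck$ has cost at least

1. $cW^c/k^3-1$ for the ramp with $\omega\ge0$ and $W\le T$;
2. $cT^c/k^3-1$ for $h(x)=(1+x)^{-\omega}$ with $0<\omega<1$.

For the sliding window, the exponent of $W$ can be taken to be $\Omega(\epsilon^2)$.

*Remark:* Theorems 2 and 3 also hold if every seed counts for herself, as in [1]. Let $f$ ignore candidates. A follower chosen as a seed then behaves like a candidate whose live weight is that follower's weight. In our schedules this weight is $1$ at the root and at most $\beta$ elsewhere, so the same proofs apply.

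### C. Standard Decay Functions

*Corollary 1:* Fix $\epsilon\in(0,1/400]$, $\omega$, $\gamma$ and $\Phi\ge5$. Let $1\le W\le T$, and let $k$ be even with $C\log T\le k\le\mathrm{polylog}\,T$, where $C$ is a sufficiently large constant. For each decay in Table I, one plus the optimal cost of ratio $1-1/e-\epsilon$, without slack, is as given in the second column.

The third column follows from this corollary, Proposition 1 and Theorem 3.

## VI. RELATED WORK

**Influencer tracking.** Constant-ratio trackers are known for sliding windows [12], for interactions with fixed lifetimes [13], and for the PDSAS model [1]. Their guarantees do not exceed $1/2$. Theorem 3 shows that, for general utilities on a sliding window, no tracker of subpolynomial cost can do better. Peng [17] proves conditional running-time lower bounds for influence maximization with adversarial deletions. Our bounds are unconditional, but they count oracle calls.

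**Dynamic submodular maximization.** Ratio $1/2-\epsilon$ under arbitrary updates is due to [6], [7], [8]. Sliding windows of elements are studied in [14], [15], [16]. There each element arrives and expires as a whole, whereas our window bound uses users whose activities expire separately.

The closest work is that of Chen and Peng [5], who prove that ratio $1/2+\epsilon$ has polynomial cost under adversarial deletions. From them we take the tree with hidden links and the cap in (1) that makes large queries useless. Their tree extends the layered coverage instance of Feldman et al. [10]. Hiding a good subset among symmetric decoys goes back to [4] and [11]. We add the continual birth of points, which gives all groups regions of equal size, an analysis that tolerates candidates who keep much of their value, and the schedules that realize the tree by decay alone.

**Time decay.** Cohen and Strauss [18] study how the decay function affects the space needed for aggregates, and Braverman et al. [19] study coresets under decay. Treating nearly equal weights as equal, as EPOCHIT does, is a standard idea in that literature.

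## VII. CONCLUSION

The decay function determines how well influencers can be tracked cheaply. Exponential and Gaussian decays allow the greedy ratio at polylogarithmic cost, while windows, ramps and heavy-tailed power laws stop at exactly $1/2$. For an arbitrary decay, the cost of the greedy ratio is governed by its stiffness. We have not determined the threshold for decays with only a partial drop. Our lower bounds also need a general submodular utility, so they do not settle the running time for $f(X)=|X|$.

## PROOF OF LEMMA 1

*Proof:* Fix $S$. The variable $Y=n\hat G(S)/\Phi$ is a monotone submodular function of the independent inclusion bits, with marginal values in $[0,1]$. By [9, Corollary 3.2], for every $\theta>0$,
$$\Pr(Y\ge(1+\theta)\mathbb EY)\le\Big(\frac{e^\theta}{(1+\theta)^{1+\theta}}\Big)^{\mathbb EY},\qquad \Pr(Y\le(1-\theta)\mathbb EY)\le e^{-\theta^2\mathbb EY/2}.$$
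Let $\mu=n\,\mathrm{OPT}_t/\Phi$, so that $\mu\ge\mathbb EY$ and $\mu\ge n/\Phi$. The case $\mathbb EY=0$ is trivial. Otherwise, taking $\theta\,\mathbb EY=\epsilon\mu$ gives
$$\Pr(|Y-\mathbb EY|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}\le2e^{-\epsilon^2n/(3\Phi)}.$$
At most $\gamma T$ influencers occur in the stream. A union bound over at most $(\gamma T+1)^k$ sets completes the proof. □

## PROOF OF THEOREM 1

*Proof:* Fix $t$ in the epoch ending at $t_1$. Put $p(a)=h(t_1-t_a)$ and $p_t(a)=h(t-t_a)$. Then $p\le p_t$. Since $t_1-t\le\tau-1$,
$$\sum_a[(1-\epsilon)p_t(a)-p(a)]_+\le\Delta_\epsilon(\tau-1)\le B.$$
For fixed $S$, view the expected utility as a function of the inclusion probabilities. It is monotone, vanishes at zero, is concave along nonnegative directions, and has partial derivatives at most $\Phi$. Hence
$$(1-\epsilon)F_t(S)-\Phi B\le G(S)\le F_t(S).$$

Profiles only grow within an epoch, and every current nonempty profile has been inserted. Therefore $\hat G(S_t)\ge(1-1/e-\epsilon)\max_{|S|\le k}\hat G(S)$. On the event of Lemma 1,
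$$F_t(S_t)\ge(1-1/e-\epsilon)\big((1-2\epsilon)\mathrm{OPT}_t-\Phi B\big)-\epsilon\,\mathrm{OPT}_t\ge(1-1/e-4\epsilon)\mathrm{OPT}_t-\Phi B.$$
Failure of that event loses at most another $\epsilon\,\mathrm{OPT}_t$ in expectation.

Each sample has expected size at most $H$. An epoch thus inserts at most $\gamma(nH+\tau)$ profiles in expectation. There are at most $2T/\tau$ epochs, and each query to $\Gamma$ takes $n$ oracle calls. This gives the stated cost. □

## PROOF OF PROPOSITION 1

*Proof:* Following [1], give each activity $n$ independent lifespans, each exceeding $x$ with probability $h(x)$. At every time $t$, this yields $n$ independent copies of $A_t$. Profiles change at most $\gamma(n+1)T$ times in total. Pass each change to the algorithm of [6] as a deletion followed by an insertion. These updates are independent of that algorithm's coins, so its guarantees apply and give the stated cost. By Lemma 1, the ratio is at least
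$$(1-\epsilon)\big((1/2-\epsilon)(1-\epsilon)-\epsilon\big)\ge1/2-3\epsilon .\qquad\square$$

## PROOF OF LEMMA 2

*Proof:* Both $\varphi(y)$ and $e^{-z}$ are nonnegative, non-increasing and convex. Each factor in (1) is therefore a nonnegative, non-increasing, supermodular function of $X$, and products preserve these properties. Adding a nonnegative modular term and truncating at a constant preserve monotone submodularity. So $f$ is monotone and submodular, with $f(\emptyset)=0$. A single follower of weight $w\in[1/2,1]$ has value $4s(1-e^{-w/s})+4\eta\in[1,5]$.

Let $g_1,\dots,g_{d-1}$ be the keys of $\lambda$, and let $g_d$ be any group of $\lambda$. The events $\{\chi_{g_j}=1\}$ are disjoint and have probability $1/d$ each. Choose the $k$ marked candidates of these $d$ groups. At time $t_\lambda$, each $y_{g_j}$ is an average of $s$ independent variables in $[0,2]$ with means at least $1-\eta$. Since $\varphi(y)\le[1+\eta-y]_+$, we get
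$$\mathbb E\varphi(y_{g_j})\le2\eta+s^{-1/2}\le3\eta .$$
The expected utility is therefore at least $4k(1-3\eta)$. □

## PROOF OF LEMMA 3

*Proof:* Let $\psi(P)=1-P+P\ln P$, with $\psi(0)=1$. Maximizing $1-e^{-Z}-PZ$ over $Z$ shows that
$$1-e^{-Z}\le\psi(P)+PZ\qquad\text{for }P\in[0,1].$$
Apply this to $Z=\sum_g\chi_g(y_g+z_g)$, with a *price* $P$ that depends only on the point. Let $g(u)$ be the group of $u$. Since $\mathbb E\chi_g=1/d$ and $S$ has at most $2k$ followers,
$$\frac{F^\circ_{t_\lambda}(S)}{4k}\le2\eta+\mathbb E\psi(P)+\frac1k\sum_{u\in S}w_{t_\lambda}(u)\,\mathbb E[P\mid\chi_{g(u)}=1].\tag{2}$$

• **Shallow setting.** Take $P=(1+U)/e$, where
$$U=\begin{cases}\theta,& b=1,\ \xi_{g_1}=1\quad(\text{probability }1/2),\\ -2\theta,& b=1,\ \xi_{g_1}=0\quad(\text{probability }1/4),\\ 2\theta,& b=2\quad(\text{probability }1/4).\end{cases}$$
For a root group $g\ne g_1$, and for a group $g$ of $\lambda$, we have $\mathbb E[U\mid\chi_g=1]=0$. For a group of another leaf that does not point to $g_1$, this conditional mean is $\theta$, and $\beta(1+\theta)\le1$. Since $S$ is blind, the last term of (2) is at most $1/e$.

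From $\ln(1+U)\le U$ we obtain $\psi(P)\le1-2/e-(U-U^2)/e$. Moreover,
$$\mathbb E[U-U^2]=\theta/2-5\theta^2/2\ge11\theta/32\ge e\theta/8 .$$
So (2) is at most $2\eta+1-1/e-\theta/8$.

• **Deep setting.** Put $p=1/r$, $\zeta=1/(1+p)$ and $q_j=p(1-p)^{j-1}$. Summing geometric series gives
$$\sum_{j\ge1}q_j\zeta^j=\frac12,\qquad\sum_{j\ge1}jq_j\zeta^j=\frac{1+p}{4p}.\tag{3}$$
Let $\ell^*$ be the first $\ell\in[b,d-1]$ with $\xi_{g_\ell}=1$, or $d$ if there is none. It is uniform on $\{1,\dots,d\}$. Set $P=\zeta^{\ell^*-b+1}$ if $b\ge2$ and $\ell^*\le d-r+1$, and set $P=0$ otherwise. Then $\Pr(P=0)\le2r/d=2/r$. Each pair $(b,\ell^*)$ with positive price and $\ell^*-b+1=j$ has probability $q_j/d$. As $\psi\ge0$ and $(1+p)\ln(1+p)\ge p$, (3) gives
$$\mathbb E\psi(P)\le\frac2r+\sum_jq_j\psi(\zeta^j)=\frac2r+\frac12-\frac{(1+p)\ln(1+p)}{4p}\le\frac2r+\frac14 .$$

Consider an on-path group $g$ at level $\ell$ that is not a key. Then $\chi_g=\xi_g\mathbf 1(b\le\ell\le\ell^*)$, and $\xi_g$ is independent of $(b,\ell^*)$. If $\ell>d-r+1$, then $P\chi_g=0$. Otherwise $p_\ell=p$. At most $j$ intervals of $j$ levels contain $\ell$, so
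$$\mathbb E[P\mid\chi_g=1]\le d\cdot p\sum_j j\,\frac{q_j}{d}\,\zeta^j=\frac{1+p}4 .$$

Now consider an off-path group $g$ that meets $S$. Let $i$ be the last level that its root path shares with that of $\lambda$. By blindness, $\chi_g$ involves none of the bits $\xi_{g_i},\dots,\xi_{g_{d-1}}$. Also, $\chi_g=1$ implies $\ell^*\ge i':=\max\{b,i\}$. Conditioned on $b$ and on $\chi_g=1$, we therefore have $\ell^*=i'+j-1$ with probability $q_j$ whenever this level is at most $d-r+1$. In that case $P\le\zeta^j$, and otherwise $P=0$. By (3), $\mathbb E[P\mid\chi_g=1]\le1/2$.

Since $\beta/2=(1+p)/4$, every summand in (2) is at most $(1+p)/4$. Hence (2) is at most $2\eta+1/2+3/r$. □

## PROOF OF LEMMA 4

*Proof:* Put $K=k/\eta$ and
$$Q=\frac{\eta^2}{d^2K^2}\min_{\ell<d}N_{\ell+1}m_\ell .$$
Every candidate influences some activity, so $Q\le4T^2$ and $N_d\le2T$. Suppose that the tracker makes at most $\eta Q$ expected calls on every utility of the form (1).

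Stop the tracker before it exceeds $Q$ calls, and let it output $\emptyset$ afterwards. By Markov's inequality, this changes its behavior with probability at most $\eta$. Fix its coins. Sets of at least $K$ followers have value $4k$, so we may assume that every query is smaller. We may also assume that outputs contain only candidates. Choose the pointers, the marks and a leaf $\lambda$ uniformly at random.

• **The marks stay hidden.** The run on $f^\circ$ is independent of the marks. Let $X$ be one of its queries, or the follower set of its output at time $t_\lambda$. In a given group, the number of marked candidates with a follower in $X$ is hypergeometric, with mean at most $K/M\le\eta s/4$. If $y_g>\eta$, this number exceeds $\eta s/2$, which has probability at most $e^{-\eta s/12}$ by the Chernoff bound.

Since $k\ge C\log T$, a union bound gives total failure probability at most $(Q+1)Ke^{-\eta s/12}\le\eta$. Outside this event, the runs on $f$ and $f^\circ$ coincide, and $F_{t_\lambda}(S_{t_\lambda})=F^\circ_{t_\lambda}(S_{t_\lambda})$.

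• **The keys stay hidden.** Say that $X$ *visits* a non-root node $\nu$ if it contains a follower from the subtree of $\nu$. Say that $X$ *exposes* $\nu$ if it visits $\nu$, and $\pi(\nu)$ is either a group with a follower in $X$ or the pointer of another visited node. Given the other pointers, a fixed $X$ exposes $\nu$ for at most $|X|$ values of $\pi(\nu)$.

Define $f^\nu$ from $f^\circ$ by using a fresh independent bit of the same mean wherever $\xi_{\pi(\nu)}$ occurs through the pointer of $\nu$. Then $f^\nu$ does not depend on $\pi(\nu)$. If $X$ does not expose $\nu$, then either this pointer is unused in $f^\circ(X)$ or its bit has no other role there. In both cases $f^\nu(X)=f^\circ(X)$.

Let $X_\lambda$ consist of the followers of $S_{t_\lambda}$ and one fixed follower from $\lambda$. Then $|X_\lambda|<K$. If $X_\lambda$ exposes no node on the path to $\lambda$, then $S_{t_\lambda}$ is blind.

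Fix $\ell<d$, and let $\nu$ be the node at level $\ell+1$ on this path. Put $Q_0=dKQ/(\eta N_{\ell+1})$. Each query visits at most $K$ nodes of that level, and $\nu$ is uniform. So the run on $f^\circ$ visits $\nu$ more than $Q_0$ times with probability at most $\eta/d$.

Suppose that the run visits $\nu$ at most $Q_0$ times and that $X_\lambda$ exposes $\nu$. The runs on $f^\circ$ and $f^\nu$ agree until a query exposes $\nu$. Hence, in the run on $f^\nu$, either $X_\lambda$ or one of the first $\lfloor Q_0\rfloor$ queries visiting $\nu$ exposes $\nu$. That run is independent of $\pi(\nu)$, so this has probability at most
$$(Q_0+1)K/m_\ell\le2\eta/d ,$$
by the choice of $Q$ and because $m_\ell\ge Ck$. Summing over the levels, $S_{t_\lambda}$ is blind with probability at least $1-3\eta$.

• **Conclusion.** The exceptional events have total probability at most $5\eta$, and $f\le4k$. By Lemma 3 and averaging, there are a utility and a leaf for which the original tracker has
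$$\mathbb E[F_{t_\lambda}(S_{t_\lambda})]\le4k(\rho+7\eta).$$
By Lemma 2, its guarantee requires at least $4k(\rho+12\eta)(1-3\eta)-4\eta k\ge4k(\rho+8\eta)$, since a ratio is at most one. This is a contradiction. □

## PROOF OF LEMMA 5

*Proof:* The *mass* of a set of ages is the sum of $h$ over it. A follower whose activities have mass at least $\Lambda=\ln(1/\eta)$ is live with probability at least $1-\eta$.

• **The root.** Give each root candidate one follower of weight $1$. Suppose that every $J$ consecutive steps contain a step reserved for the root. Assign these steps cyclically to $m\le H/(J(\Lambda+1))$ followers. Each follower then acts in every block of $Jm$ steps. At any time in $[T,2T]$, its mass is at least
$$\sum_{j=1}^{\lfloor T/(Jm)\rfloor}h(jJm)\ge\frac{H-Jm}{Jm}\ge\Lambda .$$
So the root can have
$$m_1=\big\lfloor H/\big(J(\Lambda+1)Ms\big)\big\rfloor\tag{4}$$
groups. Any step left unused below is also given to a root follower.

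• **Selecting ages.** In each residue class modulo $\tau$, take the least age $y<T$ with $h(y+\tau)<(1-\delta)h(y)$, if one exists. Let $Y$ be the set of these ages. Within a class, the terms of $\Delta_\delta(\tau)$ before $y$ vanish. The remaining terms are at most $h(x)-h(x+\tau)$, so they sum to at most $h(y)$. Thus $Y$ has mass greater than $Ck$. Since $|Y|\le\tau$ and $h$ is non-increasing, so does $\{0,\dots,\tau-1\}$.

Give age $x$ the color $(x\bmod\tau)\bmod3$. Call a color *old* if it carries the most mass of $Y$, breaking ties arbitrarily. It carries at least $Ck/3$. Call a second color *new*. By monotonicity, its ages below $\tau$ have mass at least $(Ck-2)/3$.

From the old-colored ages of $Y$, form disjoint *old bundles*. Each is either a single age with $h\ge1/4$ or a set with mass in $[1/4,1/2)$. From the new-colored ages below $\tau$, form disjoint *new bundles* with mass in $[\Lambda,\Lambda+1)$. For large $C$, greedy packing yields $Ms$ bundles of each kind.

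For an old bundle $O$, put
$$q=1-\prod_{y\in O}(1-h(y)),\qquad q'=1-\prod_{y\in O}(1-h(y+\tau)).$$
The function $z\mapsto1-\prod_{y\in O}(1-zh(y))$ has derivative at least $1/8$ on $[0,1]$. Indeed, the derivative is at least $1/4$ for a single age, and at least $\frac14\cdot\frac12$ otherwise. Therefore $q-q'\ge\delta/8$.

• **The leaves.** Leaf $i\in\{1,\dots,\lfloor T/\tau\rfloor\}$ has one group and time $t_i=T+i\tau$. Each of its candidates receives one old and one new bundle. She has a follower of weight $1/2$ who acts at the times $t_i-y$, for $y$ in the old bundle. She has a second follower, of weight $1-q/2$, who acts at the times $t_i-x$, for $x$ in the new bundle. The ages used are distinct modulo $\tau$, so no step is assigned twice.

Steps $t$ for which $(T-t)\bmod\tau$ has the third color remain free. They occur at least once in every five steps, so (4) applies with $J=5$.

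For a candidate $u$ of leaf $i$, we have $1-\eta\le w_{t_i}(u)\le1$. At $t_j$ with $j<i$, her second follower has not yet acted, so $w_{t_j}(u)\le1/2$. At $t_j$ with $j>i$,
$$w_{t_j}(u)\le q'/2+1-q/2\le1-\delta/16 .\qquad\square$$

## PROOF OF THEOREM 2

*Proof:* Use the shallow setting with $\theta=\delta/16$ and $\eta=\delta/5000$. Then $\rho+12\eta\le1-1/e-\delta/200$. Take $C$ large and put $\tau=\tau_{\delta,Ck}$.

If $H<Ck^2$, then $\kappa_{\delta,Ck}<Ck^2$. If $\Delta_\delta(\tau)\le Ck$, then $\tau=T$ and $\kappa_{\delta,Ck}\le1$. In both cases the claim is trivial for small $c$. Otherwise, Lemmas 4 and 5 force $\Omega(TH/(\tau k^3))$ expected calls on $2T$ activities. □

## PROOF OF LEMMA 6

*Proof:* Split time into the $2d$ residue classes modulo $2d$. Reserve one class for the root and apply (4) with $J=2d$. This gives $m_1=\Omega(RD_2/k)$. Reserve an old class and a new class for each level $\ell\ge2$.

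Give the root the interval $(T,2T]$, and put $D_1=T$. The hypotheses imply $D_{\ell-1}\ge RD_\ell$. Inside each interval of level $\ell-1$, place $\lfloor D_{\ell-1}/((L+2)D_\ell)\rfloor$ child intervals of length $D_\ell$, separated by gaps of $(L+1)D_\ell$. Then $N_\ell=\Omega(T/D_\ell)$, and any two intervals of level $\ell$ are separated by at least $(L+1)D_\ell$ steps. Let $t_\lambda$ be any time in the interval of $\lambda$.

Consider a node at level $\ell\ge2$ with interval $(t,t+D]$, where $D=D_\ell$, and put $x=x_\ell$. Each of its candidates has an old and a new follower, both of weight $1/2$. Each follower acts $\lceil\Lambda/h(x)\rceil\le(\Lambda+1)/h(x)$ times.

- Old followers use steps of the old class in $[t+D-x,\ t+2D-x)$.
- New followers use steps of the new class in $(t-D,\ t]$.

Each range contains at least $\lfloor D/(2d)\rfloor$ steps of its class. This accommodates
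$$m_\ell=\Omega(Dh(x)/k)=\Omega(RD_{\ell+1}/k)$$
groups. Ranges of the same kind are disjoint for different nodes of the level. The claimed bounds on $m_\ell$ and $N_{\ell+1}m_\ell$ follow.

Throughout $(t,t+D]$, all these activities have arrived and have age at most $x$. Each follower is then live with probability at least $1-\eta$.

Suppose that the node is off the path to $\lambda$. Then $t_\lambda$ lies in another interval of level $\ell$. If that interval is earlier, the new followers have not yet acted. If it is later, the old activities have age greater than $x+LD$, so an old follower is live with probability at most
$$\frac{\Lambda+1}{h(x)}\,h(x+LD)\le\eta .$$
In both cases $w_{t_\lambda}(u)\le(1+\eta)/2$. □

## PROOF OF THEOREM 3

*Proof:* Use the deep setting with $r=\lceil6/\epsilon\rceil$ and $\eta=\epsilon/24$. Then $\rho+12\eta\le1/2+\epsilon$ and $(1+\eta)/2\le\beta$. Given scales as in Lemma 6, Lemma 4 yields cost $\Omega(R/k^3)$. If $R<Ck^2$, the bound $cR/k^3-1$ is trivial for small $c$. It remains to choose the scales. By decreasing $c$, we may assume that $W$, respectively $T$, is large.

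• **Ramps.** Take $L=1$, $e_\ell=(\omega+2)^{\ell-d-2}$, $D_\ell=\lceil W^{1-e_\ell}\rceil$ and $x_\ell=W-D_\ell$. Then $2D_\ell\le x_\ell$ and $h(x_\ell+D_\ell)=0$. Moreover,
$$D_\ell h(x_\ell)=D_\ell^{\omega+1}/W^\omega\ge W^{1-(\omega+1)e_\ell}\ge W^{e_\ell}D_{\ell+1}/2 .$$
Since $H\ge W/(\omega+1)$, we can take $R=\Omega(W^{e_2})$. For $\omega=0$, the choice $e_\ell=(\ell-1)/d$ gives $R=\Omega(W^{1/d})$, where $d=O(\epsilon^{-2})$.

• **Power laws.** Put $\vartheta=(1-\omega)/2$, $D_\ell=\lceil T^{\vartheta^{\ell-1}}\rceil$ and $x_\ell=2D_\ell$. Then
$$h(x_\ell+LD_\ell)/h(x_\ell)\le(3/(L+2))^\omega ,$$
which is small enough for a large constant $L$. Also $D_\ell h(x_\ell)\ge D_\ell^{1-\omega}/3\ge D_{\ell+1}^2/12$, and $H\ge T^{1-\omega}\ge D_2^2/4$. We can take $R=D_{d+1}/12\ge T^{\vartheta^d}/12$. □

## PROOF OF COROLLARY 1

*Proof:* For the upper bounds, apply Theorem 1 at horizon $2T$, with accuracy $\epsilon/6$ and $B=\epsilon/(6\Phi)$. The slack is absorbed into the ratio because $\mathrm{OPT}_t\ge1$. For the lower bounds, apply Theorem 2 with $\delta=1/2$. It remains to estimate $\kappa_{\delta,B}$ for constant $\delta$ and $\Omega(1)\le B\le\mathrm{polylog}\,T$.

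• **Ramps and windows.** Here $H=\Theta(W)$. Let $\tau\le W$. The term of $\Delta_\delta(\tau)$ at age $W-z$ vanishes unless $z=O(\tau)$, and it equals $(1-\delta)(z/W)^\omega$ for $1\le z\le\tau$. Thus $\Delta_\delta(\tau)=\Theta(\tau^{\omega+1}/W^\omega)$, and $1+\kappa_{\delta,B}=\tilde\Theta(W^{1/(\omega+1)})$.

• **Power laws.** If $\omega\ge1$, then $\kappa_{\delta,B}\le H=O(\log T)$. If $\omega<1$, then $H=\Theta(T^{1-\omega})$. For a small constant $c'$, every age with $1+x\le c'\tau$ contributes at least $(1-\delta)h(x)/2$. So $\Delta_\delta(\tau)=\Omega(\tau^{1-\omega})$ for large $\tau\le T$. Hence $1\le\tau_{\delta,B}\le\mathrm{polylog}\,T$ and $\kappa_{\delta,B}=\tilde\Theta(T^{1-\omega})$.

• **The family $\exp(-(x/W)^\omega)$.** Here $H=O(W)$. Ages with $h(x)\le B/(2T)$ contribute at most $B$ in total. All other ages are $O(W(\log T)^{1/\omega})$. For them, $h(x+\tau)\ge(1-\delta)h(x)$ whenever $\tau\le W/\mathrm{polylog}\,T$. Hence $\kappa_{\delta,B}\le\mathrm{polylog}\,T$. □

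## REFERENCES

[1] J. Zhao, P. Wang, W. Zhang, Z. Zhang, M. Liu, J. Tao, and J. C. S. Lui, "Tracking influencers in decaying social activity streams with theoretical guarantees," *IEEE/ACM Trans. Netw.*, 2024, doi:10.1109/TNET.2023.3323028.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003.

[3] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[4] G. Nemhauser and L. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, vol. 3, 1978.

[5] X. Chen and B. Peng, "On the complexity of dynamic submodular maximization," in *Proc. STOC*, 2022, arXiv:2111.03198.

[6] K. Banihashem, L. Biabani, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh, "Dynamic constrained submodular optimization with polylogarithmic update time," in *Proc. ICML*, 2023, arXiv:2305.15192.

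[7] S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, and M. Zadimoghaddam, "Fully dynamic algorithm for constrained submodular optimization," in *Proc. NeurIPS*, 2020.

[8] M. Monemizadeh, "Dynamic submodular maximization," in *Proc. NeurIPS*, 2020.

[9] J. Vondrák, "A note on concentration of submodular functions," 2010, arXiv:1005.2791.

[10] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," in *Proc. STOC*, 2020.

[11] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *Proc. ACM EC*, 2008.

[12] Y. Wang, Q. Fan, Y. Li, and K.-L. Tan, "Real-time influence maximization on dynamic social streams," in *Proc. VLDB*, 2017.

[13] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, and X. Zhang, "Tracking influential nodes in time-decaying dynamic interaction networks," in *Proc. ICDE*, 2019.

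[14] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Submodular optimization over sliding windows," in *Proc. WWW*, 2017.

[15] J. Chen, H. L. Nguyen, and Q. Zhang, "Submodular maximization over sliding windows," 2016, arXiv:1611.00129.

[16] B. Peng and A. Rubinstein, "Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window)," 2022, arXiv:2211.05178.

[17] B. Peng, "Dynamic influence maximization," in *Proc. NeurIPS*, 2021.

[18] E. Cohen and M. Strauss, "Maintaining time-decaying stream aggregates," in *Proc. PODS*, 2003.

[19] V. Braverman, H. Lang, E. Ullah, and S. Zhou, "Improved algorithms for time decay streams," 2019, arXiv:1907.07574.
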